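\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Ent}{\mathrm{Ent}}
\allowdisplaybreaks

\title{On the Onset of Label Noise Memorization in Deep Networks:\\ A Hidden Stage and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained on noisy labels learn the signal first and memorize later. Han et al.\ (2025) established this for a two-layer convolutional network (CNN) with a frozen output layer, and left deep networks and data-dependent label noise open. We treat both, for gradient flow on \emph{signal-noise} data. Let $s=n\cdot\SNR^2$. For every bias-free ReLU CNN with $L$ trained layers whose training picks up both classes, overfitting begins at time $\Theta(s)$ if $L=1$, at time $\Theta(\sqrt s\log s)$ if $L=2$, and at time $\Theta(\sqrt s)$ \emph{for every} $L\ge3$. The transition takes time only $O(s^{1/L})$. The flipped labels may be adversarial, and the dimension need only be linear in $n$. The cause is a \emph{hidden stage}, in which the predictions stand still while label noise rebuilds the features. For arbitrary smooth architectures, including those with residual connections, normalization or attention, we derive the exact limiting equation of this stage. It shows that fixed label noise makes a network more sensitive to its input, whereas freshly sampled label noise is known to flatten it. As a consequence, early stopping and small-loss selection can be timed by a weight norm, without validation data.
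\end{abstract}

\section{Introduction}
Deep networks can fit arbitrary labels \citep{zhang}, but they fit correct labels before wrong ones \citep{arpit}. Early stopping and small-loss sample selection \citep{coteach} both operate in the interval between these two events. To rely on them, one needs to know how long this interval lasts, what happens inside it, and how it ends.

\citet{han} gave a feature learning account of the two events. Each of their inputs has a signal patch and a noise patch. A two-layer ReLU CNN learns the signal in \emph{Stage I} and fits noisy labels through the noise patches in \emph{Stage II}. Only the first layer is trained, labels are flipped at random, and $s=n\cdot\SNR^2$ is a constant. They name two directions for further work: deeper architectures, including residual connections and normalization, and data-dependent or adversarial label noise.

With one trained layer, a noise patch is learned about $s$ times more slowly than the signal. This suggests a safe interval of length $s$, throughout which memorization builds up gradually. In a deep network, however, the later layers can amplify what the first layer has stored. This leads to our question:
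\begin{center}
\emph{What does label noise do to a deep network after the signal has been learned,\\ and when does memorization begin?}
\end{center}

\textbf{Our main contributions.}
We show that the two stages survive depth and adversarial flips, but that another stage lies between them and sets a different time scale.
\begin{itemize}[leftmargin=1.2em]
\item \emph{Stage I.} In time $O(1)$ the network learns to classify by the signal, and the loss then settles on a plateau.
\item \emph{Hidden stage.} Predictions stay almost constant, while the noise weights and the later layers drive each other's growth. The norm of every trained layer rises to order $s^{1/(2L)}$.
\item \emph{Stage II.} The loss leaves the plateau. With three or more trained layers this happens at time $\Theta(\sqrt s)$, at every depth, and it takes a vanishing fraction of that time.
\end{itemize}
The bounds on the onset time match up to constants (Table~\ref{tab}), and they hold along every solution of the nonsmooth flow. For smooth networks of any architecture we identify the limit of the hidden stage exactly. Any movement of the features during this stage raises the sensitivity of the network to noise above its value at the end of Stage I. Without label noise, the noise weights stay almost fixed for a stretched-exponential time.

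\begin{table}[ht]
\centering
\begin{tabular}{c|l|c}
\hline\hline
\textbf{w/ label noise} & onset at $\Theta(s)$, $\Theta(\sqrt s\log s)$, $\Theta(\sqrt s)$ for $L=1$, $2$, $\ge3$ & Theorem~\ref{thm:main}\\ \cline{2-3}
 & memorization within a further time $O(s^{1/L})$ & Theorem~\ref{thm:two}\\ \cline{2-3}
 & exact hidden-stage dynamics for smooth architectures & Theorem~\ref{thm:ode}\\ \hline
\textbf{w/o label noise} & no hidden stage & Theorem~\ref{thm:clean}\\
\hline\hline
\end{tabular}
\caption{Summary of results. Here $s=n\cdot\SNR^2$ and $L$ is the number of trained layers.}
\label{tab}
\end{table}

\section{Related Work}
\textbf{Feature Learning Theory.}
Our data model comes from \citet{cao} and \citet{kou}, who train one layer of a two-layer CNN. \citet{xiang} study the alignment of filters in such a CNN from a small balanced initialization. For homogeneous networks we use the balancedness law of \citet{du}. Our main inequality is modeled on the monotonicity of the normalized margin \citep{lyu}, which concerns training after the data have been fitted. Depth-dependent escape from the \emph{origin} is well studied \citep{saxe,kumar,rawal}, and \citet{watanabe} describe depth as a change of time in linear networks. Here a nonlinear network escapes from a set of \emph{trained} models, and it preserves its predictions on the signals while doing so.

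\textbf{Label Noise Theories.}
Learning before memorization is understood for linear, kernel and lazy models \citep{elr,lso,bz}. The work closest in spirit to ours is that of \citet{mu}. Using dynamical mean field theory for wide two-layer networks on single-index data, they predict that overfitting occurs on a slow time scale through growth of the second layer. Their rigorous results bound this time from below. A separate literature shows that label noise \emph{resampled at every step} drives SGD along a manifold of minimizers toward flat points \citep{blanc,damian,lwa}. We borrow its slow-manifold viewpoint. The sharpening seen in gradient descent \citep{cohen} has been linked to opposing or hard-to-fit examples by \citet{rosenfeld} and \citet{yoo}, with proofs for linear networks.

\emph{In comparison}, we prove matching bounds on the onset of overfitting for nonlinear networks of every depth, and we derive the slow dynamics caused by \emph{fixed} label noise for general architectures. Our data and scaling differ from those of \citet{mu}, so we do not verify their predictions.

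\section{Problem Setup}\label{sec:setup}
\textbf{Basic Notation.}
The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm. For families $a=(a_i)_{i\le n}$ of scalars or vectors, let $\langle a,b\rangle_n=\frac1n\sum_i\langle a_i,b_i\rangle$ and $\|a\|_n^2=\langle a,a\rangle_n$. We write $\sigma$ for the ReLU and $\Ent$ for the binary entropy in nats.

\textbf{Binary Classification.}
There are $n/2$ samples of each class $k\in\{\pm1\}$. Sample $i$ has true label $y_i$ and input $x_i=[\mu_{y_i},\xi_i]$. The signals $\mu_{\pm1}$ are unit vectors, either \emph{antipodal}, as in \citet{han}, or \emph{orthogonal}. As in \citet{cao}, the noise patches lie in the orthogonal complement of the signals. This space has dimension $d$, and the $\xi_i$ are independent $\cN(0,\sigma_\xi^2I_d)$. Put
\[
\SNR=\frac1{\sigma_\xi\sqrt d},\qquad s=n\cdot\SNR^2,\qquad \kappa=s^{-1/2}.
\]

\textbf{Label Flipping.}
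An adversary who sees all inputs, but not the initialization, flips a fraction $\tau_k$ of the labels of class $k$. The observed labels are $\tilde y_i$. This includes random and instance-dependent noise.

\textbf{Deep ReLU CNN.}
The network is $f(x)=\phi(x^{(1)})+\phi(x^{(2)})$, where
\[
\phi(p)=g(W_1p;W_2,\dots,W_L).
\]
The matrix $W_1$ has $m$ rows and is initialized with independent $\cN(0,\sigma_0^2)$ entries. The function $g$ is locally Lipschitz, semialgebraic, and positively homogeneous of degree one in each of its $L$ arguments. For antipodal signals we require the first activation to be a ReLU, that is, $g(z;\cdot)=g(\sigma(z);\cdot)$. This covers bias-free feedforward ReLU networks of any widths. Frozen layers are part of $g$, so the architecture of \citet{han} has $L=1$. Its natural deep version is the \emph{two-tower network}
\begin{equation}\label{eq:tower}
\phi=H_{+1}-H_{-1},\qquad H_j(p)=w_{j,L}^\top\,\sigma\big(W_{j,L-1}\cdots\sigma(W_{j,1}p)\big).
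\end{equation}

\textbf{Gradient Flow with Logistic Loss.}
Let $\ell_i=\log(1+e^{-\tilde y_if(x_i)})$ and $\cL=\frac1n\sum_i\ell_i$. A \emph{trajectory} is a locally absolutely continuous solution on $[0,\infty)$ of $\dot W\in-\partial\cL(W)$, where $\partial$ is the Clarke subdifferential. Statements about derivatives hold for almost every $t$.

\textbf{Evaluation.}
Let $y$ be a uniform label, $I$ a uniform training index and $\zeta$ a new noise patch, all independent. The \emph{fresh} test input is $[\mu_y,\zeta]$. The \emph{spurious} test input of \citet{han} is $[\mu_y,\xi_I+\zeta]$. The test error is $\mathbb P(yf(x)\le0)$.

\textbf{Signal-Noise Decomposition.}
Let $U$ and $V$ be the restrictions of $W_1$ to the span of the signals and to the span of $\xi_1,\dots,\xi_n$. The remaining part $W_1^\perp$ never moves. Put
\[
\theta=(U,W_2,\dots,W_L),\quad v=\|V\|,\quad z_i=V\xi_i,\quad F_k=\phi(\mu_k),\quad h_i=\phi(\xi_i).
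\]
Then $f_i:=f(x_i)=F_{y_i}+h_i$, so $F$ measures signal learning and $h$ measures memorization. The best predictor that ignores the noise patches has outputs $F_k^*=k\log\frac{1-\tau_k}{\tau_k}$. Its loss is the \emph{plateau} $\cL^*=\frac12\sum_k\Ent(\tau_k)$. We measure overfitting by
\[
E=\cL^*-\cL .
\]

\section{Main Results}
Let $\Delta=\frac12\min_k(\log2-\Ent(\tau_k))$. Constants $c,C>0$, and those in $\asymp$, depend only on $g$ and on the constants $\tau_0$ and $C_0$ below.

\begin{condition}\label{cond}
For constants $\tau_0>0$ and $C_0\ge2$:
\begin{enumerate}[leftmargin=1.8em,itemsep=0pt]
\item $\tau_{\pm1}\in[\tau_0,\frac12-\tau_0]$.
\item $d\ge16n$, and $n$ and $s$ exceed a sufficiently large constant.
\item $\sigma_0=\nu/\sqrt n$ with $s^{-1/4}\le\nu\le1$.
\item $\|\theta(0)\|\le C_0$, and $\cL(T_1)\le\cL^*+(1-1/C_0)\Delta$ at time $T_1=C_0$.
\end{enumerate}
\end{condition}

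\textbf{Remarks on Condition~\ref{cond}.}
``Under Condition~\ref{cond}'' means that, with probability at least $1-Ce^{-cn}$, the conclusion holds for \emph{every} trajectory satisfying item 4. The number $\cL^*+\Delta$ is the least loss of a signal-only predictor that outputs zero on one class. So item 4 says that training has picked up both classes. Some such requirement is necessary, since a ReLU network can be dead at initialization. It holds for the following initializations.

Call $g$ \emph{nondegenerate} if, for some $\beta>0$, the $z$-component of every element of $\partial g(z;W)$ has norm at least $\beta\,\Lip(g(\cdot;W))$. Two-layer leaky ReLU networks are nondegenerate. So is \eqref{eq:tower} at any depth, with leaky slope $\alpha\in(0,1]$ and with the weights above the first layer entering through their absolute values. Indeed, each partial derivative in $z$ then has a fixed sign and lies between $\alpha^{L-1}$ and $1$ times the corresponding sum over paths.

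\begin{proposition}\label{prop:init}
Assume items 1--3. In each case below, for every sufficiently large constant $\gamma$, item 4 holds for all trajectories with a suitable constant $C_0$. Here $\alpha_0>0$ is any prescribed constant.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item The signals are antipodal. The network is \eqref{eq:tower} with towers of width $m_0$, independent $\cN(0,2/m_0)$ weights in layers $2,\dots,L-1$, and output weights equal to $\gamma$. Any layers but the first may be frozen. The probability is at least $1-2L2^{-m_0}-\alpha_0$.
\item The signals are orthogonal, $g$ is nondegenerate, and $L\ge2$. The later layers start at $(\bar W_2,\dots,\bar W_{L-1},\gamma\bar W_L)$ for a fixed $\bar W$ with $g(\cdot;\bar W)\not\equiv0$. The probability is at least $1-\alpha_0$.
\end{enumerate}
\end{proposition}

\subsection{Feature Learning Process with Label Noise}
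\textbf{Stage I and the Hidden Stage. Predictions Freeze and Weights Grow.}
Let $\lambda(t)=\kappa(1+v(t))^L$.

\begin{theorem}[Square-root law]\label{thm:main}
Under Condition~\ref{cond} there is a constant $\delta>0$ such that the first time $T_2$ with $\cL(T_2)=\cL^*-\delta$ satisfies
\[
T_2\asymp\begin{cases}s,&L=1,\\ \sqrt s\,\log s,&L=2,\\ \sqrt s,&L\ge3.\end{cases}
\]
Moreover:
\begin{enumerate}[leftmargin=1.8em]
\item For $t\in[T_1,T_2)$ and $k=\pm1$,
\[
kF_k\ge c,\qquad |F_k-F_k^*|^2\le C(e^{-ct}+\lambda),\qquad \|h\|_n\le C\lambda,\qquad \lambda\le \frac{Cs^{1/L}}{T_2-t}.
\]
\item There is $t_1\le\sqrt s$ such that $\|\theta\|+v\le C$ on $[0,t_1]$, while on $[t_1,T_2]$, for $2\le l\le L$,
\[
\dot v\asymp\kappa(1+v)^{L-1},\qquad 1+\|W_l\|\asymp1+v,\qquad E\asymp\|h\|_n\asymp\kappa v(1+v)^{L-1}.
\]
In particular $v(T_2)\asymp s^{1/(2L)}$.
\end{enumerate}
\end{theorem}

\textbf{Insights from Theorem~\ref{thm:main}.}
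Unfreezing the output layer shortens the safe interval from $s$ to $\sqrt s\log s$. A third layer removes the logarithm, and further layers change only the constant. For $L\ge2$ we have $s^{1/L}=o(T_2)$ as $s\to\infty$. The loss and the predictions therefore stay within $o(1)$ of the plateau until time $(1-o(1))T_2$, while the weights grow by an unbounded factor.

\textbf{Stage II. The Network Memorizes Abruptly.}

\begin{theorem}\label{thm:two}
Under Condition~\ref{cond}, for every $\varepsilon\in(0,c)$ there is a time $T_3\in[T_2,T_2+C_\varepsilon s^{1/L}]$ with the following properties.
\begin{enumerate}[leftmargin=1.8em]
\item At least $cn$ samples have $\ell_i\le\varepsilon$. All but $\varepsilon n$ of the others are \emph{silent}, meaning $|h_i|\le\varepsilon$.
\item If $g$ is nondegenerate, all but $\varepsilon n$ samples have $\ell_i\le\varepsilon$, and the spurious test error is at least
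\[
\tfrac14(\tau_{+1}+\tau_{-1})-\varepsilon-C_\varepsilon(n/d+s^{-1/L}).
\]
In this case $\cL(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

Silent samples are allowed because a ReLU network of fixed width may give no response, and no gradient, on some noise patches.

\textbf{Residual Networks.}
Skip connections destroy homogeneity in the middle layers. The exponent $1/2$ persists, for a weaker notion of onset.

\begin{proposition}\label{prop:res}
Let $L\ge2$, and require $g$ to be homogeneous only in $z$ and in $W_L$, as holds for bias-free ReLU residual networks. Under Condition~\ref{cond}, $\|h\|_n\le C\kappa$ for $t\le c\sqrt s$. For every $\eta\in(0,c)$, the quantity $\max_i|h_i|$ reaches $\eta$ by time $Cs^{1/2+C\eta}\log s$.
\end{proposition}

\textbf{The Hidden Stage in an Arbitrary Architecture.}
We now drop homogeneity and sum pooling. Consider any network whose input enters through a linear first layer, and let $\theta$ collect $U$ and all later parameters. Then $f_i=G_{y_i}(\theta,z_i)$ for fixed functions $G_{\pm1}$. This covers two-patch inputs with any pooling or attention, and also \emph{additive} inputs $x=\mu_y+\xi$. Assume that $G_k$ is $C^3$ near $\Omega_0\times\{0\}$ for an open set $\Omega_0$. Define
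\[
F_k(\theta)=G_k(\theta,0),\qquad J_k(\theta)=\omega_k\nabla_zG_k(\theta,0),\qquad \omega_k^2=\tfrac12\tau_k(1-\tau_k).
\]
Thus $J=(J_{+1},J_{-1})$ is the sensitivity of the network to noise. Let $\Omega\subset\Omega_0$ be the set where $DF$ has rank two, and let $P(\theta)$ be the orthogonal projection onto $\ker DF(\theta)$. The set $\cM=\{\theta\in\Omega:F=F^*\}$ is the manifold of networks that have completed Stage I. Finally, let $\epsilon_i$ be $(1+\tilde y_i)/2$ minus its average over class $y_i$, and put $e_k=(n\kappa\omega_k)^{-1}\sum_{y_i=k}\epsilon_i\xi_i$.

\begin{theorem}[Limit of the hidden stage]\label{thm:ode}
Let $n\to\infty$ with $d\ge n^2$, $s/\log n\to\infty$, $\sigma_0\le n^{-1/2}$, and $\tau_{\pm1}$ converging in $(0,\frac12)$. Allow any initialization of $\theta$, including $U$, with $\theta(0)\to\theta_0$ in probability. Suppose the limiting gradient flow with all $\xi_i$ set to zero, started at $\theta_0$, stays in $\Omega_0$ and converges to $\theta_1\in\cM$. Let $(\Theta,Z)$ be the maximal solution, on $[0,u_{\max})$, of
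\begin{equation}\label{eq:ode}
\Theta'=P(\Theta)\,DJ(\Theta)^\top Z,\qquad Z'=J(\Theta),\qquad \Theta(0)=\theta_1,\quad Z(0)=0 .
\end{equation}
\begin{enumerate}[leftmargin=1.8em]
\item At time $t=u\sqrt s$, in probability and uniformly for $u$ in compact subsets of $(0,u_{\max})$,
\[
\theta(t)\to\Theta(u),\qquad \Big\|V(t)-V(0)-\sum_kZ_k(u)e_k^\top\Big\|\to0,\qquad \max_i|f_i-F^*_{y_i}|\to0 .
\]
\item We have $\Theta''(0)=\frac12P\nabla\|J\|^2(\theta_1)$. If $J(\theta_1)\ne0$, then $\langle J(\Theta),Z\rangle>0$ for $u>0$, and
\[
\|J(\Theta(u))\|\ \ge\ \|J(\theta_1)\|\exp\int_0^u\frac{\|\Theta'\|^2}{\langle J(\Theta),Z\rangle}.
\]
\item Suppose also that the network is invariant under positive scaling of $W_1$, as when a normalization follows the first layer. Then the $U$-component of $\Theta$ satisfies $\|U(u)\|^2\le\|U(0)\|^2-u^2\|J(\theta_1)\|^2$. In particular $u_{\max}<\infty$.
\end{enumerate}
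\end{theorem}

\textbf{Insights from Theorem~\ref{thm:ode}.}
The time scale $\sqrt s$ does not depend on the architecture. Fixed label noise accelerates the network along $\cM$, starting in the direction of greatest increase of sensitivity. For additive inputs, $\|J\|^2$ on $\cM$ is exactly the trace of the $U$-block of the Hessian of the signal-only loss. Fixed label noise thus \emph{increases} a part of the trace that resampled label noise \emph{decreases} \citep{lwa}. For additive inputs with $J(\theta_1)\neq0$, the motion is nontrivial whenever later layers can undo a rescaling of $W_1$, because that rescaling is tangent to $\cM$ and changes $\|J\|$. With normalization, the signal weights shrink while the predictions stay fixed.

\subsection{Consequences for Early Stopping and Sample Selection}

\begin{proposition}\label{prop:stop}
Under Condition~\ref{cond}, the following hold for $t\in[T_1,T_2)$.
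\begin{itemize}[leftmargin=1.2em]
\item \textbf{Early stopping.} The fresh and spurious test errors are at most $C\lambda^2$.
\item \textbf{Sample selection.} The rule ``$i$ is clean if $\ell_i<\log2$'' errs on at most $C\lambda^2n$ samples. If $d\ge n^2$, then with probability $1-C/n$ it makes no error whenever $\lambda\le c/\sqrt{\log n}$.
\item \textbf{Stopping rule.} If $L\ge2$ and $C\le\Lambda\le cs^{1/(2L)}$, the first time with $\|W_L\|=\Lambda$ lies in $[T_1,T_2)$, and at that time $\lambda^2\asymp\Lambda^{2L}/s$.
\end{itemize}
\end{proposition}

\textbf{Remarks on Proposition~\ref{prop:stop}.}
\citet{han} observe that their stopping time cannot be computed and suggest validation accuracy instead. In a deep network the weight norm gives a warning long before the predictions change, and any threshold in a polynomially wide range works.

\subsection{Feature Learning Process without Label Noise}

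\begin{theorem}\label{thm:clean}
Let $\tau_{\pm1}=0$, so that $\cL^*=0$ and $\Delta=\frac12\log2$. Assume items 2--4 of Condition~\ref{cond} and $d\ge n^2$. With probability at least $1-C/n$,
\[
\|V(t)-V(0)\|+\max_i|h_i(t)|\le C\sqrt{\log(n)/s}\,\log^C(t+3)
\]
for as long as the right-hand side is at most $c$.
\end{theorem}

For large $s/\log n$, the noise patches thus remain negligible until time $\exp((s/\log n)^c)$. The hidden stage is caused by label noise.

\section{Proof Sketch}
\textbf{Technical Novelty.}
Earlier analyses of this data model follow one coefficient for each neuron and sample, and they control the activation patterns. We follow only the loss and the norms of the layers. This is why the proof handles every depth, adversarial labels and $d=O(n)$. Its core is the following inequality.

\begin{lemma}\label{lem:key}
We have $v\dot v\ge E-\frac14\|h\|_n^2$. Whenever the right-hand side is positive,
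\begin{equation}\label{eq:key}
\frac{\dot E}{E-\frac14\|h\|_n^2}\ \ge\ \frac{\dot v}{v}+\frac{\|\dot\theta\|^2}{v\dot v}.
\end{equation}
\end{lemma}

Ignore the quadratic correction for a moment. Then $E/v$, the overfitting per unit of noise weight, never decreases, and \emph{any} movement of the other parameters increases it.

\textbf{Stage-by-Stage Analysis.}
In Stage I, scaling the filters of one class gives a gradient inequality, which brings the loss to the plateau with bounded weights. A network that responds to the signals must also respond to a constant fraction of the noise patches. This yields $E/v\ge c\kappa$.

In the hidden stage, balancedness forces each later layer to grow with $v$. By \eqref{eq:key}, each such layer multiplies $E/v$ by a factor of order $1+v$. Hence $E\gtrsim\kappa v(1+v)^{L-1}$, which is the largest value that the norms allow. It follows that $\|h\|_n\lesssim E$, so the correction is indeed negligible until $E$ is a constant. Integrating $v\dot v\asymp E$ gives the three time scales.

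In Stage II, scaling one noise patch at a time shows that the gradient stays large until almost every sample is fitted or silent.

\section{Conclusion and Limitations}
In a deep network, the plateau between learning and memorization is a period of feature learning driven by label noise. This shortens the safe interval from $s$ to $\sqrt s$ and makes its end abrupt.

\textbf{Limitations.}
Our results concern gradient flow. With a fixed step size, growing curvature may bring training to the edge of stability and delay memorization. The architecture is fixed as $n$, $d$ and $s$ grow, and the constants depend on its width and depth. For plain ReLU networks we prove that a constant fraction of samples is memorized, but not which ones. Fitting of almost all noisy labels is proved only for nondegenerate networks. Theorem~\ref{thm:ode} assumes that the signal-only flow converges, and it does not describe training beyond $u_{\max}$. We report no experiments.

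\appendix
\section{Preliminary Lemmas}
Let $\psi(f)=\log(1+e^f)$ and $Y_i=(1+\tilde y_i)/2$, so that $\ell_i=\psi(f_i)-Y_if_i$. Let $q_k=\psi'(F_k^*)$, which is the mean of $Y_i$ over class $k$. Define
\begin{gather*}
\epsilon_i=Y_i-q_{y_i},\qquad r_i=Y_i-\psi'(f_i),\qquad \bar r_k=\frac1n\sum_{y_i=k}r_i,\\
D_k(f)=\psi(f)-\psi(F_k^*)-q_k(f-F_k^*),\qquad \cD=\frac1n\sum_iD_{y_i}(f_i),\qquad B=\frac12\sum_kD_k(F_k).
\end{gather*}
The function $D_k$ is convex, with minimum $0$ and $D_k''\le\frac14$. Hence $(D_k')^2\le D_k/2$, and $\sqrt{D_k}$ is $1$-Lipschitz. Also $D_k(0)\ge2\Delta$, $r_i=\epsilon_i-D'_{y_i}(f_i)$, and the $\epsilon_i$ sum to zero over each class. Since the logistic loss is $1$-Lipschitz,
\begin{equation}\label{eq:dec}
E=\langle\epsilon,h\rangle_n-\cD,\qquad |E+B|\le\|h\|_n,\qquad \sqrt{\cD}\le\sqrt B+\|h\|_n,\qquad \big|\bar r_k+\tfrac12D_k'(F_k)\big|\le\|h\|_n .
\end{equation}
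Put $\Pi=\prod_{l\ge2}\|W_l\|$. Homogeneity and local Lipschitz continuity give $\Lip(g(\cdot;W))\le C\Pi$.

\begin{lemma}\label{lem:calc}
Along every trajectory:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item $\dot E=\|\dot\theta\|^2+\|\dot V\|^2$. Hence the path length on $[t,t']$ is at most $\sqrt{(t'-t)(E(t')-E(t))}$.
\item $\dot V=\frac1n\sum_ir_ia_i\xi_i^\top$, where $a_i$ is the $z$-component of an element of $\partial g(z_i;W)$. Here $\|a_i\|\le C\Pi$ and $\langle a_i,z_i\rangle=h_i$.
\item $v\dot v=\langle r,h\rangle_n$, and $\|W_l\|^2-\|U\|^2-v^2$ is constant for each $l\ge2$.
\item $|\bar r_kF_k|\le\|\theta\|\,\|\dot\theta\|$ for $k=\pm1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use three facts about a locally Lipschitz function $\Phi$.

First, if $\Phi$ is definable in an o-minimal structure and $w(t)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}\Phi(w)=\langle p,\dot w\rangle$ for all $p\in\partial\Phi(w)$ \citep[Theorem 5.8]{davis}. Our loss is definable in the real exponential field. This gives (a), with Cauchy--Schwarz for the length.

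Second, if $\Phi=\Gamma(\Phi_1,\dots,\Phi_N)$ with $\Gamma$ smooth and the $\Phi_j$ locally Lipschitz, then $\partial\Phi\subset\sum_j\partial_j\Gamma\cdot\partial\Phi_j$. Likewise $\partial(\Phi\circ A)\subset A^\top\partial\Phi$ for linear $A$ \citep[Theorems 2.3.9 and 2.3.10]{clarke}. This gives the formula for $\dot V$.

Third, suppose the derivative of $\Phi$ along a continuous vector field $X$ is a continuous function $b$. Then $\langle p,X\rangle=b$ for all $p\in\partial\Phi$, because $\partial\Phi$ is the convex hull of limits of gradients. Scaling $z$ gives $\langle a_i,z_i\rangle=h_i$. Scaling $V$, $W_1$ and $W_l$ gives (c).

For (d), move $U$ along $X_k=U\mu_k\mu_k^\top$ if the signals are orthogonal, and along $X_k=\sigma(U\mu_k)\mu_k^\top$ if they are antipodal. This scales $F_k$ and leaves $F_{-k}$ and $h$ unchanged. So $\langle\dot U,X_k\rangle=\bar r_kF_k$, and $\|X_k\|\le\|\theta\|$.
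\end{proof}

\begin{lemma}\label{lem:rand}
Fix $R,\iota>0$, and let $\Xi=[\xi_1,\dots,\xi_n]$ and $\mathsf N\sim\cN(0,I_m)$. If $d\ge16n$, the following hold with probability at least $1-Ce^{-cn}$, where these two constants may depend on $R$ and $\iota$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item The singular values of $\Xi/\sqrt n$ lie in $[\kappa/2,3\kappa/2]$.
\item $v(0)^2\le2m\nu^2$ and $\|W_1^\perp\|^2\le2m\nu^2d/n$.
\item For all $W=(W_2,\dots,W_L)$ with $\|W\|\le R$,
\[
\Big|\frac1n\sum_i\epsilon_ig(z_i(0);W)\Big|\le\iota\kappa\nu,\qquad \frac1n\sum_i|g(z_i(0);W)|\ge\big(\tfrac12\mathbb E|g(\mathsf N;W)|-\iota\big)\kappa\nu .
\]
\end{enumerate}
If $d\ge n^2$, then with probability at least $1-C/n$ we also have $\|\Xi^\top\Xi/(n\kappa^2)-I\|_{\rm op}\le C/\sqrt n$ and
\begin{equation}\label{eq:sup}
\max_i\|z_i(0)\|\le C\kappa\sqrt{\log n},\qquad \max_i\|\dot z_i\|\le C\kappa^2\max_j|r_j|\,\|a_j\| .
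\end{equation}
\end{lemma}
\begin{proof}
The singular values of a standard Gaussian $d\times n$ matrix lie in $\sqrt d\pm(\sqrt n+x)$ with probability at least $1-2e^{-x^2/2}$ \citep{ds}. Taking $x=\sqrt d/4$ gives (a). Part (b) is a $\chi^2$ bound.

For (c), all $\|\xi_i\|/(\sigma_\xi\sqrt d)$ lie in $1\pm\iota'$ with the stated probability, for any fixed $\iota'>0$. Condition on the data and the labels. Then $z_i(0)$ is distributed as $\sigma_0\|\xi_i\|\mathsf N$, and $\sigma_0\sigma_\xi\sqrt d=\kappa\nu$. Since $\sum_i\epsilon_i=0$, the first average has mean $O(\iota'\kappa\nu)$. The second has mean at least $\frac12\kappa\nu\,\mathbb E|g(\mathsf N;W)|$. By (a), both are $C\kappa$-Lipschitz functions of $V(0)$, whose entries have variance $\nu^2/n$. Gaussian concentration bounds their deviations by $\iota\kappa\nu/3$ with probability $1-4e^{-cn}$. Finally, $|g(z;W)-g(z;W')|\le C\|z\|\|W-W'\|$ on the ball and $\|z(0)\|_n\le C\kappa\nu$. So a union bound over a net of constant size suffices.

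If $d\ge n^2$, take $x=\sqrt n$ to get the operator norm bound. Every row of $\Xi^\top\Xi/(n\kappa^2)$ then has $\ell_1$ norm at most $C$. As $\dot z_i=\frac1n\sum_jr_ja_j\langle\xi_j,\xi_i\rangle$, this gives the second bound in \eqref{eq:sup}. The first is a Gaussian tail bound.
\end{proof}

Lemmas~\ref{lem:calc}(b) and \ref{lem:rand}(a) give
\begin{equation}\label{eq:norms}
\|z\|_n\le\tfrac32\kappa v,\qquad \tfrac12\kappa\|ra\|_n\le\|\dot V\|\le\tfrac32\kappa\|ra\|_n,\qquad E\le\|h\|_n\le C\kappa v\Pi ,
\end{equation}
where $ra=(r_ia_i)_i$. Since $|h_i|\le\|a_i\|\|z_i\|$, Cauchy--Schwarz yields
\begin{equation}\label{eq:euler}
\langle|r|,|h|\rangle_n\le3v\|\dot V\| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $D'=(D'_{y_i}(f_i))_i$. By Lemma~\ref{lem:calc}(c) and \eqref{eq:dec},
\[
v\dot v=E+\cD-\langle D',h\rangle_n\ge E+\cD-\|D'\|_n^2-\tfrac14\|h\|_n^2\ge E-\tfrac14\|h\|_n^2 .
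\]
Now divide $\dot E\ge\dot v^2+\|\dot\theta\|^2$ by $v\dot v$.
\end{proof}

\section{Analysis with Label Noise}
\subsection{First Stage}

\begin{lemma}\label{lem:seed}
Under Condition~\ref{cond} there is a constant $b\in(0,1]$ such that, with $t_1=b\nu/\kappa$:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item $\|\theta\|\le C$, $v\le C\nu$ and $\|h\|_n\le C\kappa\nu$ on $[0,t_1]$;
\item $c\le kF_k\le C$ and $B\le C(e^{-ct}+\kappa)$ on $[T_1,t_1]$;
\item $E(t_1)\asymp\kappa\nu$ and $v(t_1)\asymp\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose $R$, then $b$, then $\iota$, and finally take $\kappa$ small. Note that $t_1\ge b\kappa^{-1/2}$.

\emph{Step 1: bounded weights.} Since $\cL(0)\le C$, Lemma~\ref{lem:calc}(a) gives $\|\theta\|\le C$ on $[0,T_1]$. Let $\bar t$ be the smaller of $t_1$ and the first time with $\|\theta\|=R$. In this step $K\ge1$ depends on $R$, while $c$ and $C$ do not. By \eqref{eq:norms}, on $[0,\bar t]$,
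\begin{equation}\label{eq:early}
\|V(t)-V(0)\|\le K\kappa t,\qquad v\le K\nu,\qquad \|h\|_n\le K\kappa\nu .
\end{equation}
Write $e=-E$. On $[T_1,\bar t]$, item 4 and \eqref{eq:dec} give $B\le(1-\frac1{2C_0})\Delta$. Hence $D_k(F_k)\le(1-\frac1{2C_0})D_k(0)$, and so $c\le kF_k\le C$. On this range $|D_k'|\ge c\sqrt{D_k}$. Lemma~\ref{lem:calc}(d) and \eqref{eq:dec} now give
\begin{equation}\label{eq:pl}
\sqrt B\le C\big(\|\theta\|\|\dot\theta\|+\|h\|_n\big).
\end{equation}
Let $t_a$ be the first time in $[T_1,\bar t]$ with $e\le2K\kappa\nu$, or $\bar t$ if there is none. On $[T_1,t_a)$ we have $B\ge e/2$ and $\|h\|_n^2\le K\kappa e$. Thus $\sqrt e\le C\|\theta\|\|\dot\theta\|$, and
\[
-\frac d{dt}\sqrt e\ \ge\ \frac{\|\dot\theta\|^2}{2\sqrt e}\ \ge\ c\,\frac{\|\dot\theta\|}{\|\theta\|}.
\]
Integrating gives $\|\theta\|\le C$ on $[0,t_a]$. Fix $R$ to be this bound plus $2$. Then $\dot e\le-ce$ on $[T_1,t_a)$, so $t_a\le C\log(1/\kappa)$.

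Since $e\ge-K\kappa\nu$, the loss falls by at most $3K\kappa\nu$ on $[t_a,\bar t]$. The path length there is at most $\sqrt{3Kb}\le1$ for small $b$. Hence $\bar t=t_1$, and (a) and (b) follow. From now on constants may depend on $R$, but not on $b$ or $\iota$.

\emph{Step 2: reaching the plateau.} By Lemma~\ref{lem:calc}(a), there is $t_b\in[t_a,t_a+\kappa^{-1/4}]$ at which \eqref{eq:pl} holds and $\|\dot\theta\|^2\le C\kappa^{5/4}\nu$. Here $t_b\le2\kappa^{-1/4}\le t_1/2$. By \eqref{eq:pl} and \eqref{eq:dec}, $\cD(t_b)\le C\kappa^{5/4}\nu$. By Lemma~\ref{lem:rand}(c) and \eqref{eq:early}, $|\langle\epsilon,h(t_b)\rangle_n|\le\iota\kappa\nu+C\kappa^2t_b$. Since $\nu\ge\kappa^{1/2}$,
\[
E(t_b)\ge-(\iota+C\kappa^{1/4})\kappa\nu .
\]

\emph{Step 3: passing below it.} On $[t_b,t_1]$ the function $g(\cdot;W(t))$ is $C$-Lipschitz and is at least $c$ at the point $U\mu_{+1}$, whose norm is at most $R$. So $\mathbb E|g(\mathsf N;W(t))|\ge c$. For small $b$ and $\iota$, Lemma~\ref{lem:rand}(c) and \eqref{eq:early} give
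\[
\frac1n\sum_i|h_i|\ge(c-\iota-Cb)\kappa\nu\ge c'\kappa\nu .
\]
Because $F$ is bounded, $|r_i|\ge c-|h_i|$. Hence $\langle|r|,|h|\rangle_n\ge c\kappa\nu$, and \eqref{eq:euler} gives $\|\dot V\|\ge c\kappa$. Therefore
\[
E(t_1)\ge E(t_b)+c\kappa^2t_1\ge(cb-\iota-C\kappa^{1/4})\kappa\nu .
\]
Choose $\iota\le cb/2$. The remaining bounds in (c) follow from (a) and \eqref{eq:norms}.
\end{proof}

\subsection{Hidden Stage}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x=1+v$. By Lemma~\ref{lem:calc}(c) there is a constant $C_1$ such that $\rho_l:=\|W_l\|+C_1\ge x$ at all times, for $2\le l\le L$. Let $M$ be a large constant and $\delta=2/M^2$. Until $M$ is fixed, no other constant depends on it.

Consider the maximal interval starting at $t_1$ on which
\[
\|h\|_n<ME\qquad\text{and}\qquad E<\delta .
\]
It is nonempty by Lemma~\ref{lem:seed}, for large $M$ and small $\kappa$. On it, $\frac14\|h\|_n^2\le\frac14M^2E^2\le E/2$. So Lemma~\ref{lem:key} applies and $v\dot v\ge E/2>0$. Using $\dot\rho_l^2\ge2\dot\rho_l\dot x-\dot x^2$ and $\rho_l\ge x$, we get
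\[
\frac{\dot\rho_l^2}{v\dot v}\ \ge\ \frac{\dot\rho_l^2}{x\dot x}\ \ge\ \frac{2\dot\rho_l-\dot x}{x}
=2\frac d{dt}\frac{\rho_l}x+\Big(\frac{2\rho_l}x-1\Big)\frac{\dot x}x\ \ge\ \frac d{dt}\Big(\frac{2\rho_l}x+\log x\Big).
\]
Since $\|\dot\theta\|^2\ge\sum_l\dot\rho_l^2$, inequality \eqref{eq:key} shows that
\[
\log\frac{E}{1-M^2E/4}-\log v-(L-1)\log x-2\sum_{l\ge2}\frac{\rho_l}x
\]
is nondecreasing. At $t_1$ it is at least $\log\kappa-C$, by Lemma~\ref{lem:seed}. Combine this with \eqref{eq:norms} and $\rho_l\le xe^{\rho_l/x}$:
\[
c\kappa vx^{L-1}\exp\Big(2\sum_l\frac{\rho_l}x\Big)\ \le\ E\ \le\ \|h\|_n\ \le\ C\kappa vx^{L-1}\exp\Big(\sum_l\frac{\rho_l}x\Big).
\]
It follows that $\sum_l\rho_l/x\le C$ and $E\asymp\|h\|_n\asymp\kappa vx^{L-1}$. In particular $\|h\|_n\le M_0E$, with $M_0$ independent of $M$. Fix $M\ge2M_0$ so large that $M_0\delta\le\Delta/2$. The interval can then end only when $E=\delta$.

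Next, $E/2\le v\dot v=\langle r,h\rangle_n\le M_0E$, so $\dot v\asymp\kappa x^{L-1}$. Hence $E$ reaches $\delta$ at a finite time $T_2$, where $x_2:=x(T_2)\asymp\kappa^{-1/L}$. This proves item 2. For $t\in[t_1,T_2]$,
\begin{equation}\label{eq:time}
T_2-t\asymp\kappa^{-1}\int_{x(t)}^{x_2}y^{1-L}\,dy .
\end{equation}
Taking $t=t_1\le1/\kappa$, where $x\asymp1$, gives the three formulas for $T_2$.

The right side of \eqref{eq:time} is at most $\kappa^{-1}x^{-L}x_2^2\le Cs^{1/L}/\lambda$. On $[T_1,t_1]$ we have $\lambda T_2\le C\kappa T_2\le Cs^{1/L}$. This proves the last bound in item 1. On $[t_1,T_2]$, \eqref{eq:dec} gives $B\le\|h\|_n\le\min\{C\lambda,\Delta/2\}$. So $c\le kF_k\le C$ and $|F_k-F_k^*|^2\le CB$. Lemma~\ref{lem:seed} gives the corresponding bounds on $[T_1,t_1]$.
\end{proof}

\subsection{Second Stage}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $N^2=1+v^2+\sum_{l\ge2}\|W_l\|^2$, so $N(T_2)^2\le Cs^{1/L}$. Suppose $v\|\dot V\|\ge\alpha$ on an interval starting at $T_2$. Then $\dot E\ge\alpha|\dot N|/N$ and $\dot E\ge\alpha^2/N^2$ there. Since $0\le E\le1$, the first inequality gives $N\le e^{1/\alpha}N(T_2)$. The second then bounds the length of the interval by $C_\alpha s^{1/L}$.

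(1) Let $T_3$ be the first time from $T_2$ on with $\langle|r|,|h|\rangle_n\le\varepsilon^3/2$. By \eqref{eq:euler}, the preceding bounds apply with $\alpha=\varepsilon^3/6$. At $T_3$, at most $\varepsilon n$ samples have both $|r_i|>\varepsilon/2$ and $|h_i|>\varepsilon$. If $|r_i|\le\varepsilon/2$, then $\ell_i=-\log(1-|r_i|)\le\varepsilon$.

Let $\pi$ be the fraction of samples that are not silent, and suppose $\pi\le\tau_0/4$. Deleting them changes the class masses and flip rates by $O(\pi)$. By the entropy formula, the remaining samples contribute at least $\cL^*-C\pi$ to the loss of any signal-only predictor. Thus $\cL^*-\delta\ge\cL(T_3)\ge\cL^*-C\pi-\varepsilon$. So in all cases $\pi\ge c$ for small $\varepsilon$, and at least $(\pi-\varepsilon)n$ samples are fitted.

(2) For $t\ge T_2$ we have $\delta\le\|h\|_n\le\frac32\kappa v\,\Lip(g)$. Nondegeneracy and \eqref{eq:norms} give
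\begin{equation}\label{eq:nd}
v\|\dot V\|\ge\tfrac13\beta\delta\|r\|_n .
\end{equation}
Let $T_3$ now be the first time from $T_2$ on with $\|r\|_n^2\le\varepsilon^3/4$. The first paragraph applies again, and all but $\varepsilon n$ samples have $\ell_i\le\varepsilon$. These samples have $\tilde y_if_i\ge1$.

With probability at least $\frac14(\tau_{+1}+\tau_{-1})-\varepsilon$, the index $I$ is a fitted noisy sample and $y=y_I$. The test point is then misclassified unless $|\phi(\xi_I+\zeta)-\phi(\xi_I)|\ge1$. By Lemma~\ref{lem:rand}(b),
\begin{equation}\label{eq:test}
\mathbb E\|W_1\zeta\|^2\le\kappa^2\big(v^2n/d+2m\nu^2\big).
\end{equation}
Since $\Lip(g)\le CN^{L-1}$ and $N\le C_\varepsilon\kappa^{-1/L}$, Markov's inequality bounds the probability of the exception by $C_\varepsilon(n/d+s^{-1/L})$.

Finally, $v^2\le C(1+t)$ by Lemma~\ref{lem:calc}(a), so \eqref{eq:nd} gives $\dot E\ge c\|r\|_n^2/(1+t)$. As $E$ is bounded, $\liminf_t\|r\|_n=0$. The loss is monotone and $n$ is finite, so $\cL\to0$.
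\end{proof}

\subsection{Initialization}
\begin{proof}[Proof of Proposition~\ref{prop:init}]
Constants here may depend on $\alpha_0$, but not on $\gamma\ge2$. Given $\gamma$, take $n$ and $s$ large. Outside an event of probability $\alpha_0/2$, we have $\|U(0)\|\le1/\gamma$ and $\cL(0)\le1$, and $\|h\|_n$ is as small as we wish on $[0,1]$. The path length up to time $t$ is at most $\sqrt t$. While $\cL>\cL^*+\Delta/2$, some $D_k(F_k)$ exceeds $\Delta/4$. By convexity and \eqref{eq:dec}, then $\max_k|\bar r_k|\ge c$. It suffices to show that this cannot last until time $1$.

(b) The Lipschitz constant of $g(\cdot;W)$ is lower semicontinuous in $W$ and homogeneous in $W_L$. So it is at least $c\gamma$ for $t\le c$. Nondegeneracy gives $\|\dot U\mu_k\|\ge c\gamma|\bar r_k|$. Hence $-\dot\cL\ge c\gamma^2$ on $[0,c]$, which is impossible for large $\gamma$.

(a) Fix $k$. Let $o=\sigma(W_{k,1}\mu_k)$, $H=H_k(\mu_k)$ and $\varrho=H/\|o\|$. At initialization, each hidden layer maps a nonzero input to zero with probability $2^{-m_0}$. The law of $\varrho(0)/\gamma$ does not depend on $\gamma$ or $\sigma_0$. So, with the stated probability, $\varrho(0)\ge c\gamma$ for both $k$, and the middle layers have norm at most $C$.

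Suppose $H>0$, and consider the coordinates of $W_{k,1}\mu_k$. Locally, the positive ones affect the loss only through $H$. The negative ones do not affect $H$. Those equal to zero have zero velocity for almost every $t$. By the three facts in the proof of Lemma~\ref{lem:calc}, $\dot o=k\bar r_kp$, where $p$ is the part of a subgradient of $H$ on the positive coordinates. Moreover $\langle p,o\rangle=H$, so $\|p\|\ge\varrho$, and $\dot H=k\bar r_k\|p\|^2+O(\gamma\|o\|\|\dot\theta\|)$. Therefore
\[
\frac d{dt}\|o\|=k\bar r_k\varrho,\qquad \dot\varrho=k\bar r_k\frac{\|p\|^2-\varrho^2}{\|o\|}+O(\gamma\|\dot\theta\|).
\]
The output weights stay positive on $[0,1]$, so $kF_k\le H$. Hence there is $c_2>0$ such that $H\le c_2$ implies $k\bar r_k>0$. In that case $\|o\|$ increases and $\dot\varrho\ge-C\gamma\|\dot\theta\|$. If instead $H\ge c_2$, then $\varrho\ge c_2/(\gamma^{-1}+\sqrt t)$. Integrating from the last time with $H\ge c_2$, or from $0$ if there is none, gives
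\[
\varrho(t)\ge\frac c{\gamma^{-1}+\sqrt t}-C\gamma\sqrt t .
\]
Let $K\ge1$, $\gamma\ge CK^2$ and $t\le K^2/\gamma^2$. The second term is then at most half the first. In particular $H$ never reaches zero. Thus $-\dot\cL\ge c/(\gamma^{-2}+t)$ while $\cL>\cL^*+\Delta/2$. The integral of this bound over $[0,K^2/\gamma^2]$ is $c\log(1+K^2)$, which exceeds $\cL(0)$ for a large constant $K$.
\end{proof}

\subsection{Residual Networks}
\begin{proof}[Proof of Proposition~\ref{prop:res}]
Lemmas~\ref{lem:key} and \ref{lem:seed} and inequality \eqref{eq:euler} use only homogeneity in $z$ and bounds on bounded sets of weights. They remain valid, and so does the conservation law for $l=L$.

Let $t_1\le t\le c/\kappa$. While $\theta$ is within distance $1$ of $\theta(t_1)$, we have $v\le C$ and $0\le E\le\|h\|_n\le C\kappa$. The path length is then at most $\sqrt{Cc}<1$ for small $c$. This proves the first claim.

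Now suppose $\max_i|h_i|\le\eta$ on $[t_1,T]$ with $T\le s$. Let $\rho=\|W_L\|+C_1\ge1+v$. By Lemma~\ref{lem:calc}(a), $\rho\le C\sqrt s$. By \eqref{eq:dec}, $B\le\eta$, so all $|r_i|\ge c$. Then \eqref{eq:euler} gives $\|h\|_n^2\le C\eta v\|\dot V\|$, and Lemma~\ref{lem:key} gives
\[
\|\dot V\|\ge(1-C\eta)E/v .
\]
First, $\dot E/E\ge(1-C\eta)|\dot v|/v$. With Lemma~\ref{lem:seed}(c), this gives $E\ge c\kappa vs^{-C\eta}$, and hence $\dot E\ge c\kappa^2s^{-C\eta}$. So the first time $t'\ge t_1$ with $E\ge\kappa$ is at most $Cs^{1/2+C\eta}$, unless $T$ is smaller still. The length bound gives $\rho(t')\le Cs^{C\eta}$.

Second, $\dot E\ge2\|\dot V\|\|\dot W_L\|\ge2(1-C\eta)E|\dot\rho|/\rho$. After $t'$ this gives $E\ge c\kappa\rho^2s^{-C\eta}$. Therefore $\dot E\ge cE^2/\rho^2\ge c\kappa s^{-C\eta}E$. As $E\le1$, we get $T\le Cs^{1/2+C\eta}\log s$. This is less than $s$ for small $\eta$ and large $s$, which proves the second claim.
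\end{proof}

\subsection{Smooth Architectures}
\begin{proof}[Proof of Theorem~\ref{thm:ode}]
The identities \eqref{eq:dec} hold with $h_i=f_i-F_{y_i}$, and the signal-only flow is $\dot\theta=-\nabla B$. The bounds \eqref{eq:sup} and the first two bounds in \eqref{eq:norms} hold with $a_i=\nabla_zG_{y_i}(\theta,z_i)$. By Lemma~\ref{lem:rand}, the Gram matrix of $e_{\pm1}$ tends to the identity. Put $\widehat Z_k=Ve_k$. Then $\widehat Z(0)\to0$ in probability, because $V(0)$ is Gaussian given the data and the labels.

(1) Fix $u_1<u_{\max}$. Let $\cK\subset\Omega$ be a compact neighborhood of $\Theta([0,u_1])$. Let $\cK_0\subset\Omega_0$ be a compact neighborhood of $\cK$ and of the signal-only trajectory. While $\theta\in\cK_0$ and $t\le u_1/\kappa$, the bounds just quoted give $\max_i\|z_i\|\le C\kappa\sqrt{\log n}\to0$. So the trajectory stays where $G$ is smooth, and
\[
\|\dot V\|+\|z\|_n+\|h\|_n\le C\kappa,\qquad \dot\theta=-\nabla B+O(\kappa).
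\]
On $\cK$ the matrix $DF$ has full rank, so
\begin{equation}\label{eq:pl2}
\sqrt B\asymp\|F-F^*\|\le C(\|\dot\theta\|+\kappa).
\end{equation}

Fix a small $\eta>0$. By Gr\"onwall's inequality there is a fixed time $t_0$ with $\|\theta(t_0)-\theta_1\|\le\eta$ for large $n$. Then $e=-E$ satisfies $e(t_0)\le C\eta^2$. While $e\ge C'\kappa$, for a large constant $C'$, \eqref{eq:pl2} gives $\sqrt e\le C\|\dot\theta\|$. Hence $\|\dot\theta\|\le-C\frac d{dt}\sqrt e$ and $\dot e\le-ce$. So at some time $t_a\le t_0+C\log(1/\kappa)$,
\[
e\le C'\kappa,\qquad \|\theta-\theta_1\|\le C\eta,\qquad \|V-V(0)\|=o(1).
\]

From $t_a$ until time $u_1/\kappa$ or the exit from $\cK$, we have $|E|\le C\kappa$. It follows that
\[
\|F-F^*\|+\|r-\epsilon\|_n\le C\sqrt\kappa,\qquad \int\|\dot\theta\|^2dt\le C\kappa .
\]
Expand $\nabla_zG$ and $\nabla_\theta G$ around $z=0$. Since $P\nabla F_k=0$ and $\frac1n\sum_{y_i=k}\epsilon_iz_i=\kappa\omega_k\widehat Z_k$,
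\[
\dot V=\kappa\sum_kJ_k(\theta)e_k^\top+O(\kappa^{3/2}),\qquad P\dot\theta=\kappa P\,DJ(\theta)^\top\widehat Z+O(\kappa^{3/2}).
\]
The normal velocity is $(I-P)\dot\theta=DF^{+}\frac d{dt}(F-F^*)$, where $DF^+$ is the pseudoinverse. Integrate it by parts and use \eqref{eq:pl2}:
\[
\Big\|\int(I-P)\dot\theta\,dt\Big\|\le C\sqrt\kappa+C\int\|\dot\theta\|\big(\|\dot\theta\|+\kappa\big)dt\le C\sqrt\kappa .
\]
Thus, in the time $u=\kappa t$, the pair $(\theta,\widehat Z)$ satisfies the integral form of \eqref{eq:ode} up to an error $C\eta+o(1)$. The vector field of \eqref{eq:ode} is Lipschitz on compact sets. By Gr\"onwall's inequality the pair stays within $C\eta+o(1)$ of $(\Theta,Z)$. So $\theta$ does not leave $\cK$, and letting $\eta\to0$ proves the first limit. The other two follow from the formula for $\dot V$ and the bounds on $F-F^*$ and $\max_i\|z_i\|$.

(2) Differentiating \eqref{eq:ode} at $0$ gives $\Theta''(0)=P\,DJ^\top J$. Let $\mathcal E=\langle J(\Theta),Z\rangle$. Then $\mathcal E'=\|J\|^2+\|\Theta'\|^2$, so $\mathcal E>0$ for $u>0$. Also $\|Z\|'=\mathcal E/\|Z\|\le\|J\|$. Hence
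\[
\Big(\log\frac{\mathcal E}{\|Z\|}\Big)'=\frac{\|J\|^2+\|\Theta'\|^2}{\mathcal E}-\frac{\mathcal E}{\|Z\|^2}\ge\frac{\|\Theta'\|^2}{\mathcal E}.
\]
Since $\mathcal E/\|Z\|\to\|J(\theta_1)\|$ as $u\to0$, the claim follows.

(3) As functions of $U$, the maps $F$ and $J$ are homogeneous of degrees $0$ and $-1$. The radial direction of $U$ therefore lies in $\ker DF$, and $\frac12(\|U\|^2)'=-\mathcal E=-\frac12(\|Z\|^2)'$. By the proof of (2), $\|Z(u)\|\ge u\|J(\theta_1)\|$.
\end{proof}

\section{Analysis without Label Noise}
\begin{proof}[Proof of Theorem~\ref{thm:clean}]
On $[0,T_1]$ the weights are bounded, and the claim follows from \eqref{eq:sup} and the bound on $\|\dot V\|$ in \eqref{eq:norms}. Continue for as long as $\max_i|h_i|\le c_1$, a small constant. Each $\ell_i$ is then within a factor $e^{c_1}$ of $\log(1+e^{-y_iF_{y_i}})$. So $|r_i|\le\ell_i\le C\cL$, and item 4 gives $kF_k\ge c$.

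Let $\chi=\log(1/\cL)$, so that $1\le\chi(T_1)\le C$. The class with the smaller margin has $|\bar r_k|\ge c\cL$ and $kF_k\ge c\chi$. By Lemma~\ref{lem:calc}(d), $\|\theta\|\|\dot\theta\|\ge c\cL\chi$. Hence
\[
\dot\chi\ge\|\dot\theta\|^2/\cL\ge c\chi\|\dot\theta\|/\|\theta\| .
\]
This gives $\|\theta\|\le C\chi^C$, and then $\cL\le C\chi^C\dot\chi$. Consequently $\|\dot V\|\le C\kappa\chi^C\dot\chi$ and, by \eqref{eq:sup}, $\|\dot z_i\|\le C\kappa^2\chi^C\dot\chi$. Integrating,
\[
\|V-V(0)\|+\max_i|h_i|\le C\kappa\sqrt{\log n}\,\chi^C .
\]
Every subgradient of $\cL$ has norm at most $C\cL\chi^C$. So $\dot\chi\le Ce^{-\chi}\chi^C\le Ce^{-\chi/2}$, and $\chi\le C\log(t+3)$. The stated bound follows. It keeps $\max_i|h_i|$ below $c_1$ as long as its right-hand side is at most $c_1/2$.
\end{proof}

\section{Early Stopping and Sample Selection}
\begin{proof}[Proof of Proposition~\ref{prop:stop}]
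By Theorem~\ref{thm:main}, $kF_k\ge c$ and $\Lip(g)\le C(1+v)^{L-1}$. An input receives its true label unless its noise patch contributes at least $c$ in absolute value. By \eqref{eq:norms} and \eqref{eq:test}, this contribution has second moment at most $C\lambda^2$, on the training set and under both test distributions. Markov's inequality gives the bounds on the test errors. It also gives the bound on selection errors, because a training sample that receives its true label has $\ell_i<\log2$ exactly when it is clean.

Theorem~\ref{thm:main}(2) gives $\kappa\int_0^t(1+v)^{L-1}\le C(1+v(t))$. If $d\ge n^2$, then \eqref{eq:sup} yields $\max_i\|z_i\|\le C\kappa(\sqrt{\log n}+v)$. Hence $\max_i|h_i|\le C\lambda\sqrt{\log n}$, which proves exact selection.

Finally, $\|W_L\|\le C$ up to time $t_1$, while $1+\|W_L\|\asymp1+v$ on $[t_1,T_2]$ and $v(T_2)\asymp s^{1/(2L)}$. This proves the stopping rule.
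\end{proof}

\end{document}
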